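# Penalty pathfollowing through degenerate switches of parametric MPCCs under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kungurtsev and Jäschke (2023) gave a tracking theorem for a penalty method applied to parametric mathematical programs with complementarity constraints (MPCCs). Besides MPCC-LICQ, it assumes two second-order conditions, finitely many active set changes, and partial strict complementarity outside a finite set that the mesh avoids. We show that MPCC-LICQ alone suffices for an isolated continuous path of local minimizers. One penalty parameter is exact along the whole path, and a damped form of the method, started near the path, follows it to any accuracy on every sufficiently fine mesh.

If the strong second-order condition holds on each branch, the Newton form has error $O(\rho^m\Delta^2)$ for large penalty parameter $\rho$ and sufficiently small mesh width $\Delta$. Here $m$ is the largest number of simultaneously degenerate complementarity pairs, and a family of examples attains the power $\rho^m$. Both tracking results extend to isolated compact sets of strict local minimizers, which may bifurcate. For such sets the error estimate requires that one value of $\rho$ make all their points stationary. Without this requirement, the damped method still works with $\rho$ depending on the accuracy. Only convex quadratic programs are solved.

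**Keywords** Parametric optimization · Pathfollowing · Complementarity constraints · Exact penalty · Error bounds

## 1 Introduction

We consider the problem of following solutions of

$$
\min_{x\in\mathbb R^{n+2n_c}} f(x,t)\quad\text{s.t.}\quad g(x,t)\ge0,\quad h(x,t)=0,\quad 0\le x_i\perp x_{i+n_c}\ge0\quad(n<i\le n+n_c)
\tag{1}
$$

as $t$ runs from $0$ to $1$. Such problems arise in model predictive control of systems with switches or phase changes. The penalty approach replaces (1) by the nonlinear program (NLP)

$$
P_\rho(t):\qquad \min_x\ f(x,t)+\rho\,\pi(x)\quad\text{s.t.}\quad g(x,t)\ge0,\quad h(x,t)=0,\quad x_j\ge0\quad(j>n),
$$

where $\pi(x)=\sum_{i=n+1}^{n+n_c}x_ix_{i+n_c}$, and solves one quadratic program (QP) for each new value of $t$.

Theorem 3.2 of Kungurtsev and Jäschke (2023) states that this approach traces an isolated solution path with a single $\rho$. It assumes the linear independence constraint qualification MPCC-LICQ together with the following conditions:

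1. the second-order sufficient condition MPCC-SOSC;
2. partial strict complementarity except at finitely many parameters;
3. a mesh that avoids these parameters;
4. finitely many changes of the complementarity active set;
5. the strong second-order sufficient condition (SSOSC) for $P_\rho(t)$.

The last condition is especially restrictive. When a pair passes directly from one axis to the other, it fails for all large $\rho$.

Our main result, Theorem 3.1, removes all five conditions for an isolated continuous path of local minimizers, provided the Hessian in the QP is damped. With the exact Hessian and SSOSC on each branch, which is weaker than condition 5, it gives second-order accuracy uniformly across switches. It also applies to bifurcating solution sets, including the example on which Kungurtsev and Jäschke found that their penalty method breaks down.

The main tool for the rate is an error bound for complementary approximate KKT points of $P_\rho(t)$. It holds even where solution branches meet, and its constant is of order $\rho^m$. Keeping $\rho$ finite matters. In Sect. 4.2, enforcing complementarity exactly in the subproblem and taking the nearest solution loses the path on arbitrarily fine meshes.

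### 1.1 Previous literature

Tracking estimates for parametric NLPs and variational inequalities usually rest on strong regularity or related second-order conditions (Dontchev et al. 2013; Kungurtsev and Diehl 2014). Roubal and Valdman (2024) work with strong metric subregularity. Kungurtsev (2026) treats nonunique multipliers under a uniform strong second-order condition.

The closest recent work on (1) is by Nurkanović, Pozharskiy and Diehl (2026). Under MPCC-LICQ and branchwise SSOSC, they give conditions for a bounded tracking error when one QP with complementarity constraints (QPCC) is solved per sample. They allow solution jumps, which we do not treat. The underlying convergence theorem (Nurkanović 2026) needs no strict complementarity and concerns QPCC solutions that remain near a given solution of the MPCC. We know of no earlier tracking theorem for (1) without a second-order condition, and of no earlier uniform second-order estimate through degenerate switches and bifurcations that uses only convex subproblems.

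Several of our ingredients are classical. Exactness of the penalty for fixed $t$ is studied by Ralph and Wright (2004). Its negative curvature is exploited by Hu and Ralph (2004) and Anitescu, Tseng and Wright (2007), and we use that idea for Theorem 3.1(a). Solving subproblems on one branch and changing branches according to multipliers goes back to piecewise SQP and active set methods (Luo et al. 1996; Fukushima and Tseng 2002; Giallombardo and Ralph 2008). Hu et al. (2026) choose branches randomly. Our exchange test resembles the swap conditions of Beck and Eldar (2013) in sparse optimization, and the $\ell_1$ merit function argument follows Han (1977).

## 2 Background

Throughout, $f,g,h$ are twice continuously differentiable in $(x,t)$. Derivatives are taken in $x$, and $|\cdot|$ is the Euclidean norm.

### 2.1 Optimality conditions and constraint qualifications

Let $\mathcal C=\{n+1,\dots,n+2n_c\}$, and write $j'$ for the index paired with $j\in\mathcal C$. A *branch* is a set $I\subset\mathcal C$ containing exactly one index of each pair. Put

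$$
\Omega_I=\{x:\ x_j=0\ (j\in I),\ x_j\ge0\ (j\in\mathcal C\setminus I)\},\qquad \Omega=\bigcup_I\Omega_I .
$$

We say that $I$ *passes through* $x$ if $x\in\Omega_I$. The *branch NLP* is (1) with complementarity replaced by $x\in\Omega_I$. The feasible set of (1) is denoted by $X(t)$.

For $w=(x,\lambda,\mu,\sigma)$, with $\sigma$ supported on $\mathcal C$, define

$$
\mathcal L=f-\lambda^Tg-\mu^Th-\sigma^Tx,\qquad H(w,t)=\nabla^2\mathcal L,\qquad 
\eta(w,t)=\big|\big(\nabla\mathcal L,\ \min(g,\lambda),\ h\big)\big| .
$$

**Definition 2.1** The vector $w$ is *$\rho$-admissible* if $x\in\Omega$ and

$$
\sigma_jx_j=0,\qquad \sigma_j+\rho x_{j'}\ge0\qquad(j\in\mathcal C).
$$

A point $x\in\Omega$ is a KKT point of $P_\rho(t)$ exactly when it extends to a $\rho$-admissible $w$ with $\eta(w,t)=0$. The multipliers of the bounds are then $\sigma_j+\rho x_{j'}$. The point is *S-stationary* for (1) exactly when this holds for some $\rho\ge0$.

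At an S-stationary point, a pair is called *degenerate* if $x_j=x_{j'}=\sigma_j=\sigma_{j'}=0$. These are the biactive pairs at which partial strict complementarity fails.

Given a feasible reference point $(\bar x,\bar t)$, let $F(x,t)$ collect the $g_i$ active at that point, all of $h$, and the coordinates $x_j$, $j\in\mathcal C$, with $\bar x_j=0$. Let $A(x,t)$ be its Jacobian. *MPCC-LICQ* means that $A(\bar x,\bar t)$ has full row rank. It persists at nearby feasible points, and under it every local minimizer is S-stationary with unique multipliers (Scheel and Scholtes 2000). In equations for $Ad$, the symbol $\mathbf e_j$ denotes the unit vector of the row belonging to $x_j$.

### 2.2 Properties of the parametric solution set

**Assumption 1** The set $\Gamma\subset\mathbb R^{n+2n_c}\times[0,1]$ is nonempty and compact. For each $(x,t)\in\Gamma$, the point $x$ is a strict local minimizer of (1) satisfying MPCC-LICQ. Every S-stationary pair $(x,t)$ in some neighborhood of $\Gamma$ belongs to $\Gamma$.

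Write $\Gamma(t)=\{x:(x,t)\in\Gamma\}$. We call $\Gamma$ a *path* if it is the graph of a continuous function $x^*$ on $[0,1]$. For a path, strictness is automatic: a nonstrict local minimizer is a limit of other local minimizers, which are S-stationary.

Let $Z$ consist of the points $(w,t)$ obtained by attaching the multipliers to $\Gamma$, and define $Z(t)$ accordingly. By MPCC-LICQ the multipliers are continuous on $\Gamma$, so $Z$ is compact. For $(w,t)\in Z$, let $\rho(w)$ be the least $\rho\ge0$ for which $w$ is $\rho$-admissible. Set

$$
\rho_\Gamma=\sup_{(w,t)\in Z}\rho(w)\in[0,\infty],\qquad 
m=\max_{(w,t)\in Z}\#\{\text{degenerate pairs of }w\}.
$$

There is a constant $\beta$ such that, near every reference point in $\Gamma$, the matrix $A(x,t)$ has a right inverse of norm at most $\beta$. This follows from a finite covering of $\Gamma$, because moving the reference point slightly can only delete rows of $A$. We measure infeasibility by

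$$
\theta(x,t)=\|\min(g(x,t),0)\|_1+\|h(x,t)\|_1 .
$$

**Lemma 2.1** *Let Assumption 1 hold and let $(\bar x,\bar t)\in\Gamma$.*

*(i) For $(x,t)$ near $(\bar x,\bar t)$ with $x\in\Omega$, we have $\operatorname{dist}(x,X(t))\le2\beta\,\theta(x,t)$.*

*(ii) $\operatorname{dist}(\bar x,\Gamma(t))\to0$ as $t\to\bar t$.*

*Proof* (i) Form a vector $c$ from $F(x,t)$ by replacing each $g_i$ by $\max(g_i,0)$ and $h$ by $0$. Then $|c-F(x,t)|\le\theta(x,t)$. The parametric Lyusternik–Graves theorem (Dontchev and Rockafellar 2014, Chap. 5) gives $\tilde x$ with $F(\tilde x,t)=c$ and $|\tilde x-x|\le2\beta|c-F(x,t)|$. The coordinates listed in $F$ are unchanged, and all inequalities inactive at $\bar x$ remain inactive. Hence $\tilde x\in X(t)$.

(ii) Choose a closed ball about $\bar x$ in which $\bar x$ is the only minimizer at $\bar t$. By (i), $X(t)$ contains points tending to $\bar x$. Any limit of minimizers of $f(\cdot,t)$ over the intersection of $X(t)$ with the ball is therefore feasible at $\bar t$ and has value at most $f(\bar x,\bar t)$. It must equal $\bar x$. For $t$ near $\bar t$ these minimizers are thus interior to the ball, so they are S-stationary and lie in $\Gamma(t)$. ∎

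In particular $\{t:\Gamma(t)\ne\emptyset\}$ is open and closed, and so equals $[0,1]$.

### 2.3 Stability for parametric nonlinear programming

The *natural residual* of an NLP is the norm of the vector formed by the gradient of the Lagrangian, the equality constraints, and the minima of each inequality constraint and its multiplier. SSOSC means that the Hessian of the Lagrangian is positive definite on the common null space of the gradients of the equalities and of the inequalities with positive multipliers. We use the following standard consequences of strong regularity.

**Theorem 2.2** (Robinson 1980; Bonnans and Shapiro 2000, Sect. 5.1) *Consider an NLP whose functions and their first two $x$-derivatives are continuous in $x$ and a parameter $p$. Suppose that a primal-dual KKT point $\bar w$ at $\bar p$ satisfies LICQ and SSOSC. Then, for $p$ near $\bar p$:*

- *there is exactly one KKT point $w(p)$ in a fixed neighborhood of $\bar w$, and $w(p)\to\bar w$ as $p\to\bar p$;*
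- *its primal part is the only minimizer in a fixed neighborhood of $\bar x$;*
- *for a constant $\kappa$ and all $w$ in a fixed neighborhood of $\bar w$, the distance $|w-w(p)|$ is at most $\kappa$ times the natural residual at $(w,p)$.*

The next assumption is used only for the rate.

**Assumption 2** The second derivatives of $f,g,h$ are locally Lipschitz. At each $(\bar w,\bar t)\in Z$, SSOSC holds for every branch NLP through $\bar x$.

Under Assumptions 1 and 2, every sufficiently small $\tau>0$ has the following property. For $(w,t)$ near any $(\bar w,\bar t)\in Z$, and every branch $I$ through $\bar x$, the matrix $H(w,t)$ is positive definite on

$$
\{d:\ \nabla h(x,t)d=0,\quad \nabla g_i(x,t)d=0\ \text{ if }\lambda_i\ge\tau,\quad d_j=0\ \text{ if }j\in I\text{ or }\sigma_j\ge\tau\}.
\tag{2}
$$

Indeed, positive definiteness on the kernel of a matrix of full row rank is stable under perturbation. So we can cover $Z$ by finitely many open neighborhoods on which the SSOSC inequalities of the center persist, and on which its positive multipliers and positive coordinates stay bounded away from zero. A branch through a point of such a neighborhood also passes through its center. Any $\tau$ below the finitely many multiplier bounds will do, and we fix one.

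## 3 Algorithm

### 3.1 Description of the penalty pathfollowing algorithm

Given the current point $x$, the new parameter $t$ and a symmetric matrix $B$, put

$$
q(y)=\nabla f(x,t)^T(y-x)+\tfrac12(y-x)^TB(y-x).
$$

The *branch QP* is

$$
\min_{y\in\Omega_I}q(y)\quad\text{s.t.}\quad g(x,t)+\nabla g(x,t)(y-x)\ge0,\qquad h(x,t)+\nabla h(x,t)(y-x)=0 .
\tag{3}
$$

Its multipliers satisfy $\nabla q(y)=\nabla g^T\lambda+\nabla h^T\mu+\sigma$. We consider two variants.

- **Damped variant.** $B=M\,\mathrm{Id}$ with $M>0$ fixed. No multiplier estimate is needed as input.
- **Newton variant.** $B=H(w,t)$, where $w$ is the current primal-dual point. Inequalities of (3), including bounds, are imposed as equalities if their multiplier in $w$ is at least $\tau$.

**Algorithm 1** Penalty pathfollowing with exchanges

*Input:* $\rho$, a mesh $0=t_0\le t_1\le\dots\le t_K=1$, a point $w_0$ with $x_0\in\Omega$, and a branch $I$ through $x_0$.

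For $k=1,\dots,K$, perform the following *step* from $(w,t)=(w_{k-1},t_k)$.

1. Solve (3), obtaining $(y,\lambda,\mu,\sigma)$.
2. If $\sigma_j+\rho y_{j'}<0$ for some $j\in I$, choose any such $j$, replace it by $j'$ in $I$, and return to line 1 with the same $(w,t)$.
3. Otherwise set $w_k=(y,\lambda,\mu,\sigma)$.

Lines 1 and 2 are a solver for the penalty QP, which minimizes $q(y)+\rho\pi(y)$ subject to the linearized constraints and $y_j\ge0$ for $j\in\mathcal C$. Lemma 3.2 shows that they return a complementary KKT point of this possibly nonconvex problem.

Since $\pi$ is quadratic, the penalty QP with $B=H$ is the predictor-corrector QP of Kungurtsev and Jäschke, apart from their active set estimates. Unlike them, we prescribe the mesh. An initial point outside $\Omega$ can be projected onto $\Omega$, which at most doubles its error.

### 3.2 Theoretical guarantees

Let $\Delta=\max_k(t_k-t_{k-1})$. Put $b=M$ for the damped variant and $b=1+\max_Z\|H\|$ for the Newton variant.

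**Theorem 3.1** *Let Assumption 1 hold.*

**(a)** *If $\Gamma$ is a path, then $\rho_\Gamma<\infty$. Moreover, there are $\bar\rho,r>0$ such that, for all $\rho\ge\bar\rho$ and all $t\in[0,1]$, the point $x^*(t)$ is a local minimizer of $P_\rho(t)$, and no other local minimizer lies within distance $r$ of it.*

**(b)** *Consider the damped variant with $M$ sufficiently large and fixed. For every $\epsilon>0$ there are $\delta,\rho_\epsilon>0$, and for every $\rho\ge\rho_\epsilon$ there is $\Delta_0>0$, such that $\operatorname{dist}(x_0,\Gamma(0))\le\delta$ and $\Delta\le\Delta_0$ imply*

$$
\operatorname{dist}(x_k,\Gamma(t_k))\le\epsilon\qquad(k=0,\dots,K).
$$

*If $\rho_\Gamma<\infty$, one may take $\rho_\epsilon=\max\{b\beta^2,\rho_\Gamma+1\}$ for every $\epsilon$.*

**(c)** *Suppose also that Assumption 2 holds and that $\rho_\Gamma<\infty$. Consider the Newton variant and put $e_k=\operatorname{dist}(w_k,Z(t_k))$. There are $C_*,e_*>0$, independent of $\rho$ and of the mesh, such that for all $\rho\ge\max\{b\beta^2,\rho_\Gamma+1\}$,*

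$$
e_k\le C_*\rho^m\,(e_{k-1}+t_k-t_{k-1})^2\qquad\text{whenever }e_{k-1}+t_k-t_{k-1}\le e_* .
\tag{4}
$$

*In particular, if $e_0\le\Delta\le\min\{e_*/2,\ (4C_*\rho^m)^{-1}\}$, then*

$$
e_k\le4C_*\rho^m\Delta^2\qquad(k=1,\dots,K).
$$

*In (b) and (c), every step is well defined and solves at most $(n_c+1)2^m$ branch QPs, each strictly convex on its feasible set.*

By (a), the hypothesis $\rho_\Gamma<\infty$ is automatic for a path. Estimate (4) also allows $t_k=t_{k-1}$. Accuracy $\epsilon$ can therefore be reached on a mesh independent of $\epsilon$, with $O(\log\log(1/\epsilon))$ repeated steps per mesh point.

*Proof outline.* Part (a) uses the negative curvature of $\pi$ to show that nearby minimizers of the penalty problem are complementary. Lemma 3.2 shows that exchanges remain local and lower the QP value. For (b), a merit function confines the iterates near $\Gamma$ for a fixed time, during which some step must be short, and a short step ends very close to $\Gamma$. For (c), we bound the length of a step and apply the error bound of Lemma 3.3 to its quadratically small residual.

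*Proof of (a)* Fix $\bar t$ and put $\bar x=x^*(\bar t)$. We claim that local minimizers of $P_\rho(t)$ in a fixed neighborhood of $\bar x$ lie in $\Omega$, provided $\rho$ is large and $t$ is near $\bar t$.

Otherwise there is a sequence of local minimizers $y\to\bar x$ with $t\to\bar t$, $\rho\to\infty$ and $\pi(y)>0$. Divide the objective by $\rho$. The gradients active at $y$ are rows of $A(y,t)$, so LICQ holds. The multipliers of the scaled problem converge to the unique coefficients expressing $\nabla\pi(\bar x)$ in the rows of $A(\bar x,\bar t)$. Thus the multipliers of $g$ and $h$ tend to zero, and that of $y_j\ge0$ tends to $\bar x_{j'}$. In particular, eventually $y_j=0$ whenever $\bar x_{j'}>0$.

Some pair with $\bar x_j=\bar x_{j'}=0$ must therefore have $y_j,y_{j'}>0$. Choose $d$ with

$$
A(y,t)d=\mathbf e_j-\mathbf e_{j'},\qquad |d|^2\le2\beta^2 .
$$

This direction annihilates all gradients active at $y$. It has a zero component in every other pair, so $d^T\nabla^2\pi\,d=-2$. All remaining terms of the scaled Lagrangian Hessian tend to zero. This contradicts the second-order necessary condition and proves the claim.

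A local minimizer of $P_\rho(t)$ that lies in $\Omega$ is a local minimizer of (1). Near $\bar x$ it is therefore S-stationary and equals $x^*(t)$.

For existence, minimize $P_\rho(t)$ over a small closed ball about $\bar x$. The optimal value is at most $f(x^*(t),t)$. As $\rho\to\infty$ and $t\to\bar t$, every limit of minimizers lies in $X(\bar t)$ and has value at most $f(\bar x,\bar t)$, so it equals $\bar x$. Hence the minimizers are eventually interior to the ball, and they equal $x^*(t)$.

A finite covering of $[0,1]$ now gives $\bar\rho$ and $r$. By LICQ, $x^*(t)$ is a KKT point of $P_{\bar\rho}(t)$, so $\rho_\Gamma\le\bar\rho$. ∎

**Lemma 3.2** *Let Assumption 1 hold, and also Assumption 2 for the Newton variant. Fix $(\bar w,\bar t)\in Z$. Consider a step with $\rho\ge\max\{b\beta^2,\rho(\bar w)+1\}$ from an input $(w,t)$ in a sufficiently small neighborhood of $(\bar w,\bar t)$, which does not depend on $\rho$. For the damped variant, only $(x,t)$ need be close. Then:*

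*(i) Every branch visited passes through $\bar x$, and its QP is strictly convex on its feasible set. The computed solutions are KKT points of (3), and they tend to $\bar w$, uniformly in $\rho$, as the input tends to the reference point.*

*(ii) Each exchange strictly lowers the optimal value. The step ends after at most $(n_c+1)2^m$ QPs at a $\rho$-admissible point.*

*Proof* (i) Let $I$ pass through $\bar x$. For the input $(\bar w,\bar t)$, problem (3) has the KKT point $\bar w$, at which LICQ and SSOSC hold. For nearby inputs, Theorem 2.2 gives a KKT point $w_I$ of (3) that tends to $\bar w$.

In the damped variant, $w_I$ is the computed solution by strict convexity and LICQ. In the Newton variant, an inequality imposed as an equality has a positive multiplier in $\bar w$, and hence in $w_I$. Thus $w_I$ is also a KKT point of the restricted QP. That QP is strictly convex on its feasible set by (2), so $w_I$ is again the computed solution.

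The initial branch passes through $x$, and therefore through $\bar x$ when $x$ is close enough. Suppose the current branch $I$ passes through $\bar x$, write $w_I=(y,\lambda,\mu,\sigma)$, and let $j\in I$. Then

$$
\sigma_j+\rho y_{j'}\ge\sigma_j+(\rho(\bar w)+1)y_{j'} .
$$

The right side tends to $\bar\sigma_j+(\rho(\bar w)+1)\bar x_{j'}$, which is positive unless $\bar x_{j'}=\bar\sigma_j=0$. So $j$ can be exchanged only if

$$
\bar x_j=\bar x_{j'}=\bar\sigma_j=0 .
\tag{5}
$$

The new branch then passes through $\bar x$ as well.

(ii) Suppose $j$ is exchanged. Let $\alpha=y_{j'}$ if $y_{j'}>0$, and otherwise let $\alpha>0$ be small. Choose $d$ with

$$
A(x,t)d=\alpha\,\mathbf e_j-y_{j'}\mathbf e_{j'},\qquad |d|^2\le\beta^2(\alpha^2+y_{j'}^2).
$$

The point $y+d$ is feasible for the new QP. Indeed, the other constraints active at $\bar x$ keep their values, and the inactive ones remain inactive. Also, by (5), the bound on coordinate $j$ is not imposed as an equality.

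The multipliers are supported on the rows of $A$, and $\sigma_{j'}y_{j'}=0$. Hence

$$
q(y+d)-q(y)\le\sigma_j\alpha+\tfrac12b\beta^2(\alpha^2+y_{j'}^2).
$$

If $y_{j'}>0$, the right side is at most $y_{j'}(\sigma_j+\rho y_{j'})<0$. If $y_{j'}=0$, then $\sigma_j<0$, and the right side is negative for small $\alpha$. Thus no branch is visited twice.

By (5), a pair that is not degenerate at $\bar w$ is exchanged at most once. These exchanges divide the step into at most $n_c+1$ stretches, each visiting at most $2^m$ branches. The stopping test and the KKT conditions of (3) give $\rho$-admissibility. ∎

*Proof of (b)* All derivative bounds are taken on a fixed compact convex set containing the unit neighborhood of $\Gamma$. Distances between pairs $(x,t)$ are measured by $|x-\tilde x|+|t-\tilde t|$. Let $G$ bound $|\nabla f|$, and put

$$
\nu=2\beta G+1,\qquad \phi_t(x)=f(x,t)+\nu\theta(x,t).
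$$

Let $\Lambda$ be a Lipschitz constant of $\phi$ in $(x,t)$.

For $(\bar x,\bar t)\in\Gamma$ and $x\in\Omega$ near $\bar x$, Lemma 2.1(i) gives $\phi_{\bar t}(x)\ge f(\tilde x,\bar t)+\theta(x,\bar t)$, where $\tilde x$ is a nearest feasible point. So $\bar x$ is a strict local minimizer of $\phi_{\bar t}$ on $\Omega$.

*Descent.* By Taylor's theorem there is $L$ such that, whenever $y$ satisfies the linearized constraints at $x$,

$$
\phi_t(y)\le f(x,t)+\nabla f(x,t)^T(y-x)+L|y-x|^2 .
$$

Fix $M\ge2L+2$ and consider a step as in Lemma 3.2. With $c$ as in the proof of Lemma 2.1, solve $A(x,t)d=c-F(x,t)$ with $|d|\le\beta\theta$, where $\theta=\theta(x,t)$. Then $x+d$ is feasible for the first branch QP. By Lemma 3.2(ii), the output $y$ satisfies

$$
q(y)\le G\beta\theta+\tfrac12M\beta^2\theta^2\le\nu\theta
$$

once the input is close enough to the reference point. Consequently

$$
\phi_t(y)\le\phi_t(x)-|y-x|^2 .
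\tag{6}
$$

*Confinement.* Fix $(\bar w,\bar t)\in Z$. Choose a closed ball $\mathcal B$ about $\bar x$, of radius at most $\min\{1,\epsilon/2\}$, such that $\bar x$ is the only minimizer of $\phi_{\bar t}$ on $\Omega\cap\mathcal B$.

By Lemmas 2.1 and 3.2 there is $r_1>0$, smaller than this radius, with the following property. If $x\in\Omega$, $|x-\bar x|\le r_1$ and $|t-\bar t|\le r_1$, then $\Gamma(t)$ meets $\mathcal B$, and for every $\rho$ allowed in Lemma 3.2 the step from $(x,t)$ ends in $\mathcal B$ and satisfies (6).

Choose $\omega\in(0,1]$ such that

$$
x\in\Omega\cap\mathcal B,\quad \phi_{\bar t}(x)\le\phi_{\bar t}(\bar x)+\omega\quad\Longrightarrow\quad|x-\bar x|\le r_1 .
$$

Then choose $r_2>0$ with $3r_2\le r_1$ and $6\Lambda r_2\le\omega$.

Suppose $(x_k,t_k)$ is within $2r_2$ of $(\bar x,\bar t)$, and let $l>k$ with $t_l\le t_k+r_2$. If $x_k,\dots,x_{l-1}$ are within $r_1$ of $\bar x$, then $x_l\in\Omega\cap\mathcal B$. Summing (6) and using the Lipschitz continuity of $\phi$ gives

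$$
\phi_{\bar t}(x_l)+\sum_{i=k+1}^l|x_i-x_{i-1}|^2\le\phi_{\bar t}(\bar x)+6\Lambda r_2 .
$$

Thus $|x_l-\bar x|\le r_1$. By induction, for all $l\ge k$ with $t_l\le t_k+r_2$,

$$
\operatorname{dist}(x_l,\Gamma(t_l))\le\epsilon,\qquad \sum_{i=k+1}^l|x_i-x_{i-1}|^2\le1 .
\tag{7}
$$

We may take the radii $r_1$ so small that all inputs above lie in a compact neighborhood $\mathcal N$ of $\Gamma$ in which feasible points satisfy MPCC-LICQ and S-stationary points belong to $\Gamma$.

Cover $\Gamma$ by finitely many of the open balls of radius $r_2$, and let $\delta$ be the least radius. Let $\rho_\epsilon$ be at least $\max\{b\beta^2,\rho(\bar w)+1\}$ for each of their centers. Then (7) holds for $t_l\le t_k+\delta$ whenever $(x_k,t_k)$ is within $\delta$ of $\Gamma$.

*Short steps.* Fix $\rho\ge\rho_\epsilon$. There is $\xi>0$ such that a step of length at most $\xi$ from a point of $\mathcal N$ ends within $\delta$ of $\Gamma$. If not, take violating steps whose lengths tend to zero and whose inputs converge. The limit is feasible and lies in $\mathcal N$. By MPCC-LICQ the QP multipliers are bounded, so a subsequence of the outputs converges to a $\rho$-admissible point with $\eta=0$. Its primal part is S-stationary and hence lies in $\Gamma$, a contradiction.

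*Conclusion.* Put $P=\lceil\xi^{-2}\rceil$ and $\Delta_0=\delta/P$. If $(x_k,t_k)$ is within $\delta$ of $\Gamma$, then (7) covers the next $P$ steps. Either the mesh ends among them, or one of them has length at most $\xi$ and returns the iterate to within $\delta$ of $\Gamma$. Induction from $k=0$ proves (b). ∎

**Lemma 3.3** (Error bound) *Under Assumptions 1 and 2 there are a constant $C$ and a neighborhood of $Z$ in which, for every $\rho\ge1$ and every $\rho$-admissible $w$,*

$$
\operatorname{dist}(w,Z(t))\le C\rho^m\,\eta(w,t).
$$

*Proof* By compactness it suffices to work near one $(\bar w,\bar t)\in Z$. For each branch $I$ through $\bar x$, Theorem 2.2 gives a solution $w^I(t)$ of the branch NLP, with primal part $x^I(t)$. With a common constant $\kappa$,

$$
|w-w^I(t)|\le\kappa\Big(\eta(w,t)+\sum_{j\in I}\big(|x_j|+|\min(x_{j'},\sigma_{j'})|\big)\Big).
\tag{8}
$$

In each pair that is not degenerate at $\bar w$, select an index $j$ with $\bar x_{j'}>0$ or $\bar\sigma_j>0$, and call it *pinned*. For admissible $w$ near $\bar w$, a pinned index has $x_j=0$. Admissibility then gives $\sigma_{j'}\ge0$ and $\min(x_{j'},\sigma_{j'})=0$. So pinned indices contribute nothing to (8).

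For a pair degenerate at $\bar w$, put $a=x_j+x_{j'}$. Its contribution to (8) is zero if the index placed in $I$ is one at which $x$ vanishes. Otherwise it is at most $(1+\rho)a\le2\rho a$.

Order these $p\le m$ pairs so that $a_1\le\dots\le a_p$, and put $a_{p+1}=\infty$. Define

$$
R_i=\eta(w,t)+2\rho(a_1+\dots+a_i),\qquad i=0,\dots,p .
$$

Let $l$ be the least index with $a_{l+1}>\kappa R_l$. For $1\le i\le l$ we have $a_i\le\kappa R_{i-1}$, and therefore

$$
R_l\le(1+2\kappa\rho)^m\,\eta(w,t).
\tag{9}
$$

Let $\mathcal I$ be the family of branches that contain all pinned indices and, from each degenerate pair numbered above $l$, the index at which $x$ vanishes. The first $l$ pairs are unrestricted. All these branches pass through $\bar x$, and (8) gives

$$
|w-w^I(t)|\le\kappa R_l\qquad(I\in\mathcal I).
\tag{10}
$$

Choose $I\in\mathcal I$ minimizing $f(x^I(t),t)$. We claim that $x^I(t)$ is S-stationary. Given the KKT conditions of its branch, we need only show that its multiplier for $j\in I$ is nonnegative whenever $x^I_{j'}(t)=0$. There are three cases.

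- If $j$ is pinned, then either $x^I_{j'}(t)$ or that multiplier is positive, by continuity.
- If the pair is numbered $i>l$, then $x^I_{j'}(t)\ge a_i-\kappa R_l>0$.
- If the pair is among the first $l$ and $x^I_{j'}(t)=0$, exchange $j$ and $j'$ to obtain $J\in\mathcal I$. The point $x^I(t)$ is feasible for branch $J$, and its value is at most that of $x^J(t)$. Uniqueness in Theorem 2.2 gives $x^I(t)=x^J(t)$. The multipliers coincide by MPCC-LICQ, and the one for $j$ is nonnegative because $j\notin J$.

By Assumption 1, $w^I(t)\in Z(t)$. Inequalities (9) and (10) finish the proof. ∎

*Proof of (c)* Consider a step from $(w,t)=(w_{k-1},t_k)$. Let $\hat w\in Z(t_{k-1})$ be nearest to $w$, and put $e=e_{k-1}+t_k-t_{k-1}$. If $e_*$ is small, then $(w,t)$ and $(\hat w,t_{k-1})$ lie in one of finitely many neighborhoods on which Lemma 3.2 applies, and on which Theorem 2.2 applies to the branch QPs. Constants $C$ below do not depend on $\rho$.

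For a visited branch $I$, let $w_I$ be its QP solution and put $S_I=\sum_{j\in I}\hat x_j$. Since $\hat w$ is $\rho_\Gamma$-admissible,

$$
|\min(\hat x_{j'},\hat\sigma_{j'})|\le\rho_\Gamma\hat x_j .
$$

Also $\eta(\hat w,t_{k-1})=0$. The natural residual of (3) at $\hat w$ is therefore at most $Ce+(1+\rho_\Gamma)S_I$, and Theorem 2.2 gives

$$
|w_I-\hat w|\le C(e+S_I).
\tag{11}
$$

The first branch passes through $x$, so initially $S_I\le n_ce$. If $j$ is exchanged at $w_I=(y,\lambda,\mu,\sigma)$, then

$$
0>\sigma_j+(\rho_\Gamma+1)y_{j'}\ge(\hat\sigma_j+\rho_\Gamma\hat x_{j'})+\hat x_{j'}-(\rho_\Gamma+2)|w_I-\hat w| .
$$

The first term on the right is nonnegative, so $\hat x_{j'}\le(\rho_\Gamma+2)|w_I-\hat w|$. By (11), each exchange multiplies $e+S_I$ by at most a constant. The number of exchanges is bounded by Lemma 3.2. Hence

$$
|w_k-\hat w|\le Ce,\qquad |w_k-w|\le Ce .
$$

The point $w_k$ satisfies the KKT conditions of (3) with $B=H(w,t)$. Taylor expansion of $\nabla\mathcal L$, $g$ and $h$ about $w$ gives

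$$
\eta(w_k,t_k)\le C|w_k-w|^2\le Ce^2 .
$$

Since $w_k$ is $\rho$-admissible, Lemma 3.3 yields (4), after reducing $e_*$ if necessary. Under the stated bound on $\Delta$, the inequality $e_{k-1}\le\Delta$ implies $e_k\le4C_*\rho^m\Delta^2\le\Delta$. The last assertion follows by induction. ∎

We now compare the hypotheses with those of Kungurtsev and Jäschke. We read their word "isolated" as isolation of the continuous path, which is how their proof uses it. MPCC-LICQ and MPCC-SOSC then give Assumption 1.

SSOSC for $P_\rho(t)$ implies the branchwise SSOSC of Assumption 2. Indeed, if $I$ passes through $x$ and $\sigma_j+\rho x_{j'}>0$, then $j\in I$ or $\sigma_j>0$. The subspace for the branch thus lies in the subspace for $P_\rho(t)$, and $d^T\nabla^2\pi\,d=0$ on it.

The converse fails for large $\rho$ whenever $m\ge1$. At a degenerate pair, take $d$ with $Ad=\mathbf e_j-\mathbf e_{j'}$ and $|d|^2\le2\beta^2$. It belongs to the subspace for $P_\rho(t)$, and

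$$
d^T(H+\rho\nabla^2\pi)d\le2\beta^2\|H\|-2\rho<0\qquad\text{for }\rho>\beta^2\|H\| .
$$

## 4 Examples

Complementary variables are written as $0\le u\perp v\ge0$. The choice of parameter interval is immaterial.

### 4.1 The power of the penalty parameter

Let $m\ge1$, $a_0=0$ and $a_1,\dots,a_m\in(0,1]$. With free variables $z,v_0$ and pairs $(u_i,v_i)$, $1\le i\le m$, consider for $t\in[-1,1]$

$$
\min\ \tfrac12\sum_{i=1}^m\Big[(u_i+v_{i-1}-a_{i-1}t)^2+(v_i-a_it)^2\Big]\quad\text{s.t.}\quad z=t,\quad v_0=z^2-t^2 .
\tag{12}
$$

MPCC-LICQ holds everywhere, and the objective is strongly convex in the complementary variables.

At an S-stationary point, $v_0=0$. For $1\le i<m$, the derivative $\partial f/\partial u_{i+1}$ equals $0$ if $u_{i+1}>0$ and $v_i-a_it$ otherwise. Hence $\partial f/\partial v_i$ has the sign of $v_i-a_it$ for all $i\ge1$. If $v_{i-1}\ge a_{i-1}t$, stationarity forces $u_i=0$ and then $v_i=a_i\max(t,0)$. By induction this is the only S-stationary point. Assumptions 1 and 2 hold, $\rho_\Gamma=0$, and all $m$ pairs are degenerate at $t=0$.

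Given $\rho\ge1$, take $a_i=\rho^{i-m}$ for $i\ge1$. For small $\Delta$, make a Newton step to $t=\rho^m\Delta^2$ from the exact solution at $t-\Delta<0$, on the branch $v_1=\dots=v_m=0$. The linearized equalities give $z=t$ and $v_0=-\Delta^2$. The branch QP has the solution and multipliers

$$
u_i=\rho^{i-1}\Delta^2,\qquad \sigma_{v_i}=-\rho^i\Delta^2=-\rho u_i .
$$

No exchange occurs, and the error in $v_m$ is exactly $\rho^m\Delta^2$. The problems (12) differ only in the bounded coefficients $a_i$. No estimate of the form (4) that is uniform over this family can have a smaller power of $\rho$.

### 4.2 Exact complementarity in the subproblem

Take $m=1$ and $a_1=1$ in (12), with a uniform mesh of width $\Delta<1$ starting from the solution at $t=-1$. The linearized equalities always give $v_0=-\Delta^2$, so the QPCC subproblem reduces to

$$
\min\ \tfrac12(u-\Delta^2)^2+\tfrac12(v-t)^2\quad\text{s.t.}\quad0\le u\perp v\ge0 .
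$$

For $t\le0$ its only S-stationary point is $(\Delta^2,0)$. This point remains a strict local minimizer for all $t>0$. A method that selects the S-stationary point nearest to its previous iterate therefore stays there. At $t=1$ the true solution is $(0,1)$, so the error is at least $1$ for every such mesh.

The iterates sit next to a spurious stationary point of the kind discussed by Leyffer and Munson (2007). Algorithm 1 leaves it as soon as $t>\rho\Delta^2$.

### 4.3 Bifurcations and infinitely many switches

Example 3 of Kungurtsev and Jäschke minimizes $(u-t)^2+(v-t)^2$. Its S-stationary points are the origin for $t\le0$, and $(t,0)$ and $(0,t)$ for $t>0$. Their union satisfies Assumptions 1 and 2 with $\rho_\Gamma=2$ and $m=1$. Parts (b) and (c) thus apply across the bifurcation.

For any smooth function $a$, the objective $(u-a(t))^2+(v+a(t))^2$ has the single solution path $(\max(a,0),\max(-a,0))$. All parts of Theorem 3.1 apply. Yet $a$ may change sign infinitely often, and partial strict complementarity fails on its whole zero set. With fourth powers in place of squares, MPCC-SOSC fails at every $t$, while parts (a) and (b) still apply.

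### 4.4 The remaining hypotheses

Part (a) fails if each $x^*(t)$ is merely isolated for its own $t$. Minimize $\frac12(u-t^2)^2+\frac12(v-t)^2$ for $t\in[0,1]$. The path $(t^2,0)$ consists of isolated minimizers satisfying MPCC-LICQ and branchwise SSOSC. Since $\sigma_v=-t$, it is stationary for $P_\rho(t)$ at $t>0$ only if $\rho\ge1/t$. Its union with the path $(0,t)$ satisfies Assumption 1 with $\rho_\Gamma=\infty$.

Part (a) also fails if MPCC-LICQ is weakened to the Mangasarian–Fromovitz condition MPCC-MFCQ. For $t\in[0,1]$, consider

$$
\min\ \tfrac12(u-t)^2+\tfrac12v^2+s\quad\text{s.t.}\quad s\ge0,\quad v-u+s+t^2\ge0 .
$$

Increasing $s$ verifies MPCC-MFCQ. At a stationary point with $s>0$, the second inequality would be active with multiplier $1$. This would force both $u>0$ and $u=t-1$, which is impossible. So $s=0$, and the only S-stationary point is the global minimizer $(u,v,s)=(t^2,0,0)$. For $0<t<1$ its multipliers are unique, with $\sigma_v=-(t-t^2)$. Stationarity for $P_\rho(t)$ therefore requires $\rho\ge(1-t)/t$, which is unbounded.

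## 5 Conclusion

Under MPCC-LICQ, an isolated continuous path of local minimizers admits a single exact penalty parameter and can be followed by damped penalty QP steps. No second-order condition, strict complementarity or restriction on switching is needed. With branchwise SSOSC, Newton steps have error $O(\rho^m\Delta^2)$, also through bifurcations when $\rho_\Gamma<\infty$.

The algorithm follows one branch at a bifurcation and does not enumerate the others. Its thresholds and constants depend on the problem, and the bound on the work per step is exponential in $m$. Adaptive rules for $\rho$, $M$, $\tau$ and the mesh remain to be developed.
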